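# Three rows per intervention: the limits of controlled growth in metastable Kawasaki dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a controller with a budget of $k$ interventions can accelerate metastable two-dimensional Kawasaki dynamics in a large fixed box, in the low-temperature limit. An intervention moves, adds or removes one particle at a moment of the controller's choice. In the reduced Markov decision process of Baldassarri and de Jongh, an action adds at most one row to a droplet that is not about to span the box. For the original dynamics, we show that the sharp value is three. On time scales shorter than that of spontaneous growth, no policy gains more than three rows per intervention, except with exponentially small probability. Conversely, one well-timed exchange gains three rows with probability bounded away from zero, provided that the droplet is nearly square, not too small and away from the boundary. We also compute the optimal exponent of the time needed to fill the box with non-vanishing probability, for all $k$ outside two windows of bounded length.

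## 1. Introduction

### 1.1. Background and motivation

A supersaturated lattice gas at low temperature remains a gas for a very long time, because condensation must wait for the formation of a critical droplet. For Kawasaki dynamics in a finite two-dimensional box with open boundary, den Hollander, Olivieri and Scoppola [8] showed that this takes a time $e^{\beta\Gamma^*+o(\beta)}$. Here $\beta$ is the inverse temperature and $\Gamma^*$ is the energy of the critical droplet. The prefactor was obtained in [6], the typical trajectories were described in [7], and droplets in larger volumes were studied in [2].

A more recent question is how far an external controller can shorten this wait. Markov decision processes (MDPs) for the Ising model under spin-flip dynamics were studied in [9, 10], and dynamic programming was used in [3] to steer small clusters with a field. For Kawasaki dynamics, Baldassarri and de Jongh [1] let the controller force particle exchanges. They study an auxiliary MDP on single rectangular droplets, with a prescribed relaxation rule, and optimize either the speed of growth or its energy cost. They ask what happens when several clusters are allowed, and how their controlled process relates to the original dynamics.

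This suggests asking what one intervention can be worth when neither the configurations nor the relaxation are restricted. In the auxiliary MDP, an action costs at least twice the binding energy $U$. It adds at most one row, unless it closes the last gap around the torus. A controller of the original dynamics has more options, since it can act in the middle of a thermal fluctuation and let the droplet rearrange itself afterwards. To our knowledge, no earlier work gives sharp bounds for such a controller with a fixed budget.

### 1.2. Main contributions

Our contributions are twofold. Throughout, the box and the budget are fixed as $\beta\to\infty$, and a "row" means one unit of semi-perimeter.

First, we find the best possible rate of controlled growth (Theorem 2.1). Below the time scale of spontaneous growth, and outside an exponentially unlikely event, an intervention yields at most three rows. If only exchanges are used, each row also costs work at least $U$. For squares of side at least $16$ away from the boundary, one policy attains both bounds with probability bounded away from zero. The best-case rates of the auxiliary MDP can therefore be improved by factors of exactly three and two, respectively.

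Second, we compute the optimal exponent $\Gamma_k$ of the time needed to fill a large empty box with non-vanishing probability (Theorem 2.2). The result covers all but fewer than $80$ values of $k$. Let $\ell_c$ be the critical length. As long as $3k\le2\ell_c-31$, the exponent is the energy barrier of a droplet with $3k$ fewer rows than the critical one.

The lower bounds are in the spirit of the folklore perimeter argument for bootstrap percolation (see [4]). The perimeter itself fluctuates under Kawasaki dynamics, and the controller can exploit this. We therefore use the smallest perimeter bound under which a configuration can be dismantled. The construction uses the sliding of bars around corners, known from [6, 7, 8]. The reference path, the isoperimetric estimates and the costs of adding or removing a row also come from these works.

### 1.3. Outline

Section 2 defines the control problem and states the results, which are proved in Section 3. Section 4 discusses the questions that remain open.

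## 2. Model and results

### 2.1. Kawasaki dynamics

We use the dynamics of [1, Section 2.2]. Let $\Lambda=\{0,\dots,L\}^2$, $\Lambda_0=\{1,\dots,L-1\}^2$ and $\partial\Lambda=\Lambda\setminus\Lambda_0$. A configuration is a set $\eta\subseteq\Lambda$ of particles. A *bond* is a pair of neighbouring particles that both lie in $\Lambda_0$. If $\eta$ has $B(\eta)$ bonds, its energy is
$$H(\eta)=-UB(\eta)+\Delta|\eta|,\qquad \tfrac32U<\Delta<2U.$$
Put
$$\varepsilon=2U-\Delta,\qquad \ell_c=\lceil U/\varepsilon\rceil,\qquad R=2\Delta-U=3U-2\varepsilon.$$
We assume that $U/\varepsilon\notin\mathbb N$ and $L\ge10\ell_c+30$. The time scale $e^{\beta R}$ is the one on which a supercritical droplet grows a row by itself.

There are three kinds of *moves*. An *exchange* is the jump of a particle to a neighbouring empty site of $\Lambda$. A *creation* adds a particle on $\partial\Lambda$, and an *annihilation* removes one from $\partial\Lambda$. The discrete-time chain $(X_t)$ performs a move $\eta\to\eta'$ with probability
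$$P(\eta,\eta')=\kappa\,e^{-\beta[H(\eta')-H(\eta)]_+},$$
and otherwise stays put. Here $1/\kappa$ is the number of oriented lattice edges meeting $\Lambda$. The chain is reversible with respect to $\mu=e^{-\beta H}/Z_\beta$.

A *path* is a sequence of configurations joined by moves. The communication height $\Phi(\eta,A)$ is the minimum, over paths from $\eta$ to $A$, of the largest energy on the path. The stability level of $\eta$ is
$$V_\eta=\Phi(\eta,\mathcal I_\eta)-H(\eta),\qquad \mathcal I_\eta=\{\zeta:H(\zeta)<H(\eta)\},$$
with $V_\eta=\infty$ if $\mathcal I_\eta$ is empty.

The *semi-perimeter* of $\eta$ is $s(\eta)=2|\eta|-B(\eta)$, so that
$$H(\eta)=Us(\eta)-\varepsilon|\eta|.\tag{2.1}$$
By a *rectangle* we mean a configuration consisting of one $i\times j$ rectangle in $\Lambda_0$, with $i,j\ge2$. Its semi-perimeter is $i+j$. It has *margin* $n$ if all sites within $\ell^\infty$-distance $n$ of it belong to $\Lambda_0$.

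For $m\ge1$, define
$$N_m=\Big\lfloor\frac{(m-1)^2}{4}\Big\rfloor+2,\qquad \Gamma(m)=U(m+2)-\varepsilon N_m.\tag{2.2}$$
Then $\Gamma(1)=R$, and $\Gamma(2\ell_c)$ is the barrier $\Gamma^*$ of [8]. Since $\Gamma(m+1)-\Gamma(m)=U-\varepsilon\lfloor m/2\rfloor$, the function $\Gamma$ increases strictly up to $2\ell_c$ and decreases afterwards.

### 2.2. The control problem

An *intervention* is an exchange, or the insertion or deletion of one particle at any site of $\Lambda$. Before each step of the chain, the controller may perform any number of interventions. A *policy with budget $k$* performs at most $k$ of them in total. It may be randomized, and it may depend on $\beta$ and on the whole history. The *work* of a forced exchange $\eta\to\eta'$ is $[H(\eta')-H(\eta)]_+$.

We write $\mathbb P^\pi_\eta$ for the law of the process started at $\eta$ under the policy $\pi$, and omit $\pi$ when there is no control. The constants $c,C>0$ may depend on $U,\Delta,L,k$ and the exponent $\theta$ below, but not on $\beta$ or $\pi$. All estimates are for sufficiently large $\beta$.

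### 2.3. Main results

**Theorem 2.1.**

(a) *Let $\theta<R$, and start any policy with budget $k$ from a rectangle $\eta$. With probability at least $1-Ce^{-c\beta}$, the following holds. Whenever the process visits a rectangle $\eta'$ by time $e^{\beta\theta}$, at least*
$$\tfrac13\big(s(\eta')-s(\eta)\big)$$
*interventions have been made. If all of them were exchanges, their total work is at least $U(s(\eta')-s(\eta))$.*

(b) *Let $\eta\subset\eta'$ be squares with a common corner and with sides $\ell\ge16$ and $\ell+3j$. Suppose that $\eta'$ has margin $7$. There is a policy that leads from $\eta$ to $\eta'$ within time $Ce^{\beta\Delta}$ with probability at least $c$, using $2j$ exchanges of work $3U$ each. Thus both bounds in (a) are attained.*

Let $\tau$ be the first time at which all of $\Lambda_0$ is occupied.

**Theorem 2.2.** *For $k$ in one of the following ranges, set*
$$\Gamma_k=\begin{cases}\Gamma(2\ell_c-3k),&\text{if } 0\le 3k\le2\ell_c-31,\\[2pt] 2\Delta-U,&\text{if } \tfrac23\ell_c+22\le k<\tfrac23(L-1),\\[2pt] \Delta,&\text{if } \tfrac23L+42\le k<(L-1)^2.\end{cases}$$

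(a) *If $\theta<\Gamma_k$, every policy with budget $k$ satisfies $\mathbb P^\pi_\emptyset(\tau\le e^{\beta\theta})\le Ce^{-c\beta}$.*

(b) *Some policy with budget $k$ satisfies $\mathbb P^\pi_\emptyset(\tau\le Ce^{\beta\Gamma_k})\ge c$. In the first range, it uses only exchanges.*

For $k\ge(L-1)^2$ the box can be filled at once. The first range contains positive budgets when $\ell_c\ge17$. There, with $\delta=\ell_c-U/\varepsilon\in(0,1)$,
$$\Gamma^*-\Gamma_k=\varepsilon\Big(\Big\lfloor\frac{(3k+1)^2}{4}\Big\rfloor-3k\delta\Big).\tag{2.3}$$
The gain is thus quadratic in the budget. In particular, one exchange can inject the energy $3U$, yet it lowers the exponent by less than $4\varepsilon$.

The success probabilities above do not vanish as $\beta\to\infty$, but our lower bounds on them are small. This criterion is the analogue of the regime of small discount factors, in which the shortest successful trajectories determine the optimal policy [10, Theorem 2]. If nucleation is required with probability tending to one, an intervention is still worth between one and three rows.

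**Theorem 2.3.** *Let $\tau_c$ be the first time at which the configuration is an $\ell_c\times\ell_c$ square, and let $k\ge1$.*

(a) *If $3k<2\ell_c$ and $\theta<\Gamma(2\ell_c-3k)$, every policy with budget $k$ satisfies $\mathbb P^\pi_\emptyset(\tau_c\le e^{\beta\theta})\le Ce^{-c\beta}$.*

(b) *If $k\le2\ell_c-4$ and $\theta>\Gamma(2\ell_c-k)$, some policy using $k$ insertions satisfies $\mathbb P^\pi_\emptyset(\tau_c\le e^{\beta\theta})\ge1-Ce^{-c\beta}$.*

## 3. Proof of the main results

### 3.1. Preliminaries and key propositions

Let $\tau_A$ be the hitting time of $A$ and $\tau_\eta^+$ the first return time to $\eta$. For $\eta\notin A$, set $\operatorname{cap}(\eta,A)=\mu(\eta)\mathbb P_\eta(\tau_A<\tau^+_\eta)$. We use three standard estimates [5, Chapters 7, 8 and 16]. For disjoint non-empty sets $A,A'$ not containing $\eta$,
$$c\le Z_\beta e^{\beta\Phi(\eta,A)}\operatorname{cap}(\eta,A)\le C,\qquad \mathbb E_\eta\tau_A\le\frac{\mu(A^c)}{\operatorname{cap}(\eta,A)},\qquad \mathbb P_\eta(\tau_A<\tau_{A'})\le\frac{\operatorname{cap}(\eta,A)}{\operatorname{cap}(\eta,A')}.\tag{3.1}$$
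Reversibility gives $\mathbb P_\eta(X_t=\zeta)\le\mu(\zeta)/\mu(\eta)$. Hence, for $h>0$,
$$\mathbb P_\eta\big(H(X_t)\ge H(\eta)+h\text{ for some }t\le T\big)\le CTe^{-\beta h}.\tag{3.2}$$

A path from $\eta$ to $\eta'$ is a *climb of height $h$* if $H(\eta')-H(\eta)=h\in(0,V_\eta]$ and all its earlier configurations have energy below $H(\eta')$. We write $\eta\leadsto_h\zeta$ if $\zeta$ can be reached from $\eta$ by concatenating climbs of height at most $h$ and moves that do not raise the energy.

**Lemma 3.1.** *If $\eta\leadsto_h\zeta$, then $\mathbb P_\eta(\tau_\zeta\le Ce^{\beta h})\ge c$.*

*Proof.* A move that does not raise the energy has probability $\kappa$. By the strong Markov property, it suffices to treat one climb of height $h$, from $\eta$ to $\eta'$.

Let $\xi$ be its penultimate configuration, let $A=\{\zeta:\Phi(\eta,\zeta)<H(\eta')\}$, and let $\sigma=\tau_{A^c}$. Since $h\le V_\eta$, the configuration $\eta$ minimizes $H$ on $A$. Moreover,
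$$\Phi(\eta,A^c)=\Phi(\xi,A^c)=H(\eta')>\Phi(\xi,\eta).$$
By (3.1), $\mathbb E_\eta\sigma\le Ce^{\beta h}$ and $\mathbb P_\xi(\tau_\eta<\sigma)\ge\frac12$. Splitting the trajectory at its returns to $\eta$ and reversing the last excursion gives
$$\mathbb P_\eta(X_\sigma=\eta')\ge\frac{\mu(\eta')P(\eta',\xi)\,\mathbb P_\xi(\tau_\eta<\sigma)}{\operatorname{cap}(\eta,A^c)}\ge c.$$
Markov's inequality for $\sigma$ completes the proof. ∎

An occupied row contains fewer bonds than particles, and so does an occupied column. Hence $s(\eta)$ is at least the number of occupied rows plus the number of occupied columns. It follows that $|\eta|\le\lfloor s(\eta)^2/4\rfloor$, and therefore
$$|\eta|\ge N_m-1\quad\Longrightarrow\quad s(\eta)\ge m.\tag{3.3}$$
Since $\varepsilon(\ell_c+1)<2U$, it also follows that $H(\eta)\ge0$ whenever $|\eta|\le\ell_c^2+1$.

Let $Q_m\subseteq\Lambda_0$ denote a *quasi-square*, with sides $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Then $|Q_m|=N_{m+1}-2$ and $H(Q_m)+R=\Gamma(m+1)$.

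The *reference path* leads from $Q_m$ to some $Q_{m+1}$ by filling a row along a longest side, starting from one end. Each particle is created on $\partial\Lambda$ and travels to its place in a straight line perpendicular to that row. Let $Q_m'$ and $Q_m''$ be the configurations with one and two particles of the new row in place. The energy on this path is at most $\Gamma(m+1)$, and this value is first reached at the creation of the second particle.

**Lemma 3.2.**

(a) *Every move between $N_m-1$ and $N_m$ particles has an endpoint of energy at least $\Gamma(m)$. If $m\ge4$ and $N_m\le|\zeta|<N_{m+1}$, then $H(\zeta)\ge H(Q_m)$.*

(b) *If $s(\eta)=m$ and $|\eta|\ge N_m$, then $V_\eta\ge\Delta$.*

(c) *For $m\ge4$, we have $Q_m\leadsto_\Delta Q_m'$ and $Q_m''\leadsto_\Delta Q_{m+1}$. For $5\le m\le2\ell_c$, we have $\emptyset\leadsto_{\Gamma(m)}Q_m$. For $m\ge2\ell_c$, we have $Q_m\leadsto_R\Lambda_0$.*

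*Proof.* Part (a) follows from (2.1) and (3.3), because a creation raises $s$ by two.

For (b), consider a configuration with $|\eta|$ particles. By (3.3), its energy is at least $H(\eta)$, and at least $H(\eta)+2U$ if it has a particle on $\partial\Lambda$. A path from $\eta$ to $\mathcal I_\eta$ must therefore change the number of particles, and it cannot do so below $H(\eta)+\Delta$.

The first claim of (c) follows from (b). By (a), $V_\emptyset\ge\Gamma(2\ell_c)$. So, for $m\le2\ell_c$, the reference path from $\emptyset$ up to the creation of the $N_m$-th particle is a climb of height $\Gamma(m)$. The path then descends to $Q_{m-1}''$, which proves the second claim.

For $m\ge2\ell_c$, part (a) and $\Gamma(m)\ge\Gamma(m+1)$ give $V_{Q_m}\ge R$. Hence $Q_m\leadsto_RQ_m''\leadsto_\Delta Q_{m+1}$. Until $\Lambda_0$ is full, one of the longest sides always has room for the next row. ∎

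The central quantity is the *ceiling* of a configuration,
$$\psi(\eta)=\min_{\omega:\,\eta\to\emptyset}\ \max_{\zeta\in\omega}s(\zeta),$$
where the minimum is over paths. We show in Section 3.5 that $s\le\psi\le s+2$. Every move from a rectangle raises $s$ by at least two. Consequently,
$$\psi(\eta)=s(\eta)+2\ \text{ if $\eta$ is a rectangle},\qquad \psi(\eta)\ge2L\ \text{ if }\eta\supseteq\Lambda_0.\tag{3.4}$$

The theorems follow from the next two propositions.

**Proposition 3.3.** *Let $m\ge1$, $\theta<\Gamma(m)$ and $M=\max\{\psi(\eta),m+1\}$. Assume that $m=1$ or $M+3k\le2\ell_c+1$. For every policy with budget $k$ started at $\eta$, the following holds with probability at least $1-Ce^{-c\beta}$. Every configuration $\zeta$ visited by time $e^{\beta\theta}$ satisfies*
$$\psi(\zeta)\le M+3n,$$
*where $n$ is the number of interventions made so far. If these were all exchanges, with total work $W$, then also $\psi(\zeta)\le M+W/U$.*

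Call a rectangle *balanced* if its sides differ by at most $5$.

**Proposition 3.4.** *Let $\eta$ be a balanced rectangle with margin $6$ and $s(\eta)\ge31$. Choose any lattice coordinates in which $\eta=[0,a]\times[1,b]$ with $a+1\ge b$.*

(a) *There is an exchange $\xi\to\xi'$ of work $3U$ such that*
$$\eta\leadsto_\Delta\xi\qquad\text{and}\qquad\xi'\leadsto_\Delta[1,a]\times[1,b+4].$$

(b) *If $a>b$, then $\eta\leadsto_\Delta[1,a]\times[1,b+1]$.*

If the sides of $\eta$ differ by $d$, those of the rectangle obtained in (a) differ by $5-d$. It is therefore balanced, and its semi-perimeter is $s(\eta)+3$. At most two applications of (b) turn a balanced rectangle into a quasi-square with the same semi-perimeter.

All our policies have the same form: wait for a specified configuration, make a specified intervention, and pass to the next item of a finite list.

### 3.2. Proof of Theorem 2.1

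Part (a) is Proposition 3.3 with $m=1$, combined with (3.4).

For (b), assume by symmetry that the common corner is the lower right one. Apply Proposition 3.4(a) to remove the left column and add four rows on top. Apply it again, in reflected coordinates, to remove the top row and add four columns on the left. The side of the square has then grown by three, and its lower right corner has not moved.

Repeat this $j$ times. All rectangles that occur lie within distance one of $\eta'$, so they have margin $6$. Lemma 3.1 gives the claim. ∎

### 3.3. Proof of Theorem 2.2

**Proof of (a).** In the first range, Proposition 3.3 with $m=2\ell_c-3k$ keeps $\psi$ at most $2\ell_c+1$. In the second range, the same proposition with $m=1$ keeps $\psi$ at most $2+3k$. Both bounds are smaller than $2L$, so by (3.4) the box is not filled. In the third range, the chain must create at least one particle itself. This has probability at most $e^{-\beta\Delta}$ per step.

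**Proof of (b).** In the first range, let $m=2\ell_c-3k$ and take $Q_m$ at the centre of the box. By Lemma 3.2(c), $\emptyset\leadsto_{\Gamma(m)}Q_m$. Applying Proposition 3.4(a) $k$ times gives a balanced rectangle of semi-perimeter $2\ell_c$. Proposition 3.4(b) turns it into $Q_{2\ell_c}$, and $Q_{2\ell_c}\leadsto_R\Lambda_0$. Each application displaces the sides by at most four, so the assumption on $L$ provides the margins. Since $\Delta<R\le\Gamma(m)$, Lemma 3.1 gives the claim.

For the other ranges, note that four insertions produce $Q_4$. By Lemma 3.2(c), each further row can be added on the time scale $e^{\beta\Delta}$ with the single insertion $Q_m'\to Q_m''$. Thus $Q_m$ costs $m$ insertions.

In the second range, it suffices to reach some $Q_m$ with $m\ge2\ell_c$. If $2\ell_c\le30$, use $2\ell_c\le\frac23\ell_c+20$ insertions. Otherwise, build a central $Q_{31}$ and use Proposition 3.4. This takes $31+\lceil(2\ell_c-31)/3\rceil\le\frac23\ell_c+22$ interventions.

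In the third range, choose $\ell\equiv16\pmod 3$ with $L-17\le\ell\le L-15$, and an $\ell\times\ell$ square with margin $7$. Build a $16\times16$ square in its corner and apply Theorem 2.1(b). Then add the remaining rows by insertions. The number of interventions is
$$32+\tfrac23(\ell-16)+2(L-1-\ell)\le\tfrac23L+42.\qquad∎$$

### 3.4. Proof of Theorem 2.3

Part (a) follows from Proposition 3.3 with $m=2\ell_c-3k$, because the target square has ceiling $2\ell_c+2$.

For (b), put $m=2\ell_c-k$ and fix a reference path from $\emptyset$ to $Q_{2\ell_c}$. For $j=m,\dots,2\ell_c-1$ in turn, the controller waits for $Q_j'$ and makes the insertion leading to $Q_j''$.

Since $m\ge4$, we have $H(Q_m)+\Delta<\Gamma(m)$, so $\Phi(\emptyset,Q_m')\le\Gamma(m)$. Let $A=\{\zeta:|\zeta|\ge N_{m+1}\}$. Then $\Phi(\emptyset,A)\ge\Gamma(m+1)>\Gamma(m)$, and $H\ge0$ outside $A$. By (3.1), the chain hits $A\cup\{Q_m'\}$ in mean time at most $Ce^{\beta\Gamma(m)}$. It does so at $Q_m'$ with probability at least $1-Ce^{-c\beta}$.

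Now let $m<j\le2\ell_c$ and start from $\zeta=Q_{j-1}''$. The target is $Q_j'$, or $Q_j$ if $j=2\ell_c$. The reference path reaches it with energy at most
$$H(\zeta)+\Delta=H(Q_j)+\Delta+\varepsilon(\lfloor j/2\rfloor-2).$$
This is smaller than both $\Gamma(j)=H(\zeta)+2U$ and $\Gamma(j+1)=H(Q_j)+R$.

Take for $A$ the configurations whose number of particles lies outside $[N_j,N_{j+1})$. By Lemma 3.2(a) and (3.1), the chain hits the target or $A$ in mean time at most $Ce^{\beta R}$. It hits the target first with probability at least $1-Ce^{-c\beta}$. Markov's inequality and a union bound over the $k+1$ stages complete the proof. ∎

### 3.5. Proof of Proposition 3.3

We establish the following five claims.

1. For every $\eta$, we have $s(\eta)\le\psi(\eta)\le s(\eta)+2$.
2. Let $\eta\ne\emptyset$. If $\psi(\eta)\le s(\eta)+1$, then $V_\eta\le U(\psi(\eta)-s(\eta))$. If $\psi(\eta)\le2\ell_c+1$, then $V_\eta<R$.
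3. An intervention raises $\psi$ by at most $3$. An exchange of work $W$ raises it by at most $W/U$.
4. Consider a path from $\eta\neq\emptyset$ that does not visit $\mathcal I_\eta$ before its last configuration. If its energy stays at most $H(\eta)+V_\eta$ and below $H(\eta)+R$, then $\psi\le\psi(\eta)$ along the path.
5. Let $\theta<\Gamma(m)$, and assume $m=1$ or $\psi(\eta)\le2\ell_c+1$. With $\mathbb P_\eta$-probability at least $1-Ce^{-c\beta}$, we have $\psi(X_t)\le\max\{\psi(\eta),m+1\}$ for all $t\le e^{\beta\theta}$.

The proposition follows from Claims 3 and 5. Indeed, the interventions cut the trajectory into at most $k+1$ stretches. Conditionally on the past, each stretch is an initial segment of an uncontrolled trajectory. Apply Claim 5 to these trajectories in turn and take a union bound.

**Proof of Claim 1.** The lower bound is immediate. For the upper bound, take the leftmost particle of the highest occupied row, move it straight up, and annihilate it. We call this a *peeling*. The particle has at most two bonds at the start and none on its way. Thus $s$ exceeds its initial value by at most two during the peeling, and does not exceed it at the end. Repeated peelings lead to $\emptyset$.

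**Proof of Claim 2.** Suppose that $\psi(\eta)\le s(\eta)+1$. Follow a path realizing $\psi(\eta)$ until $s$ first drops below $s(\eta)$. Creations and annihilations change $s$ by two. Hence every move on this segment is an exchange, except that the last one may be an annihilation. By (2.1), the energy stays at most $H(\eta)+U(\psi(\eta)-s(\eta))$ and ends at most at $H(\eta)-U+\varepsilon<H(\eta)$. This proves the first assertion, and gives $V_\eta\le U<R$.

For the second assertion, we may now assume $\psi(\eta)=s(\eta)+2$, so that $s(\eta)\le2\ell_c-1$. After a rotation, at most $\ell_c-1$ columns are occupied.

Peel the highest row until a particle with at most one bond has been removed. At most $\ell_c-2$ peelings precede this one. Each of them passes a barrier $2U$ and raises the energy by $\varepsilon$. The last one passes a barrier at most $U$ and lowers the energy by at least $U-\varepsilon$. Since $(\ell_c-1)\varepsilon<U$, the path ends in $\mathcal I_\eta$, and
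$$V_\eta\le2U+(\ell_c-3)\varepsilon<R.$$

**Proof of Claim 3.** An exchange $\eta\to\eta'$ can be reversed, so $\psi(\eta')\le\max\{\psi(\eta),s(\eta')\}$. Moreover, $s(\eta')-s(\eta)\le W/U\le3$. This settles exchanges.

An insertion or deletion raises $s$ by at most two. If it raises $s$ by at most one, Claim 1 gives the result. Otherwise, a particle without bonds was inserted, or a particle with four bonds was deleted. In both cases there is a path from $\eta'$ along which $s$ does not increase and eventually decreases:

- After the insertion, annihilate a particle on $\partial\Lambda$ if there is one. If there is none, move the new particle upwards until it gains a bond or leaves the box.
- After the deletion, move the particle above the hole into the hole. It gains three bonds and loses at most three. If it loses three, the new hole is again surrounded by four particles of $\Lambda_0$, and we repeat.

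Claim 1, applied at the end of this path, gives $\psi(\eta')\le s(\eta')+1\le\psi(\eta)+3$.

**Proof of Claim 4.** Since the path can be reversed, it suffices to show that $s\le\psi(\eta)$ along it.

If $\psi(\eta)\le s(\eta)+1$, then $V_\eta\le U<\Delta$ by Claim 2, so the path contains no creation. For every $\zeta$ on the path, (2.1) then gives
$$U(s(\zeta)-s(\eta))\le H(\zeta)-H(\eta)\le V_\eta\le U(\psi(\eta)-s(\eta)).$$

Now let $\psi(\eta)=s(\eta)+2$. A configuration outside $\mathcal I_\eta$ with $|\eta|+1$ particles has semi-perimeter at least $s(\eta)+1$. Its energy is therefore at least $H(\eta)+U-\varepsilon$, and a further creation would reach $H(\eta)+R$. Hence $|\zeta|\le|\eta|+1$ along the path, and
$$U(s(\zeta)-s(\eta))<R+\varepsilon<3U.$$
As $s$ is an integer, $s(\zeta)\le s(\eta)+2$.

**Proof of Claim 5.** First let $\eta=\emptyset$. By (3.2), with the required probability the energy stays below $\Gamma(m)$ up to time $e^{\beta\theta}$. By Lemma 3.2(a), there are then always fewer than $N_m$ particles, and (2.1) gives $s\le m+1$. Reversing the trajectory shows that $\psi\le m+1$.

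For $\eta\ne\emptyset$, we show that Claim 4 applies up to time $\min\{\tau_{\mathcal I_\eta},e^{\beta\theta}\}$, with probability at least $1-Ce^{-c\beta}$.

- If $V_\eta<R$, then by (3.1) the chain hits $\mathcal I_\eta$ before $\{H>H(\eta)+V_\eta\}$ with this probability.
- If $V_\eta\ge R$, then $m=1$ by Claim 2. Thus $\theta<R$, and we apply (3.2) with $h=R$.

If $\mathcal I_\eta$ is reached by time $e^{\beta\theta}$, the chain restarts from a configuration with lower energy and no larger ceiling. The claim follows by induction over the finitely many values of $H$. ∎

### 3.6. Proof of Proposition 3.4

Put $m=s(\eta)=a+b+1$. The assumptions give $a\ge15$, $b\ge13$ and $|a-b-3|\le4$. Let $d(v)$ be the number of occupied neighbours of a site $v$. Away from $\partial\Lambda$, moving a particle from $x$ to $y$ changes $s$ by
$$d(x)-d(y)+1.\tag{3.5}$$

The idea is to force the exchange at the top of a fluctuation. The excess perimeter is then stored in places from which it cannot disappear downhill, and finally converted into a tower of height four.

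To describe the tower, list the sites of $[1,a]\times[b+1,b+4]$ column by column from the left, and upwards within each column. Let $K_n$ be the union of $[1,a]\times[1,b]$ and the first $n$ sites of this list.

We need two stability lemmas. A *spike* is a straight segment of one or two particles, attached perpendicularly to an outermost row or column of a set.

**Lemma 3.5.** *Let $K$ be a set whose rows and columns are intervals and whose particles all have at least two bonds. Let $\zeta$ consist of $K$ with at most one spike, or with two spikes on opposite sides. If $\zeta$ is at distance at least two from $\partial\Lambda$, then $V_\zeta\ge U$.*

*Proof.* The rows and columns of $\zeta$ are intervals, so every empty site has $d\le2$. By (3.5), an exchange that does not raise $s$ has $d(x)=1$ and $d(y)=2$. The only such exchanges shift a spike of length one along its side. They preserve both the energy and the form of $\zeta$. Every other move costs at least $U$. ∎

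**Lemma 3.6.** *For $12\le n<4a$, we have $V_{K_n}\ge\Delta$.*

*Proof.* We have $s(K_n)=a+b+4$. If $n\ge4a-9$, then
$$|K_n|\ge a(b+3)+6\ge a(b+3)+\Big\lfloor\frac{(a-b-3)^2}4\Big\rfloor+2=N_{a+b+4},$$
and Lemma 3.2(b) applies.

Otherwise, write $n=4w+r$ with $3\le w\le a-3$ and $r\in\{-1,0,1,2\}$. Consider the configurations that can be reached from $K_n$ by exchanges while keeping $s\le s(K_n)+1$. It suffices to show that they all lie in $\Lambda_0$ and have $s\ge s(K_n)$. Indeed, leaving this family then requires energy at least $H(K_n)+\min\{\Delta,2U\}$.

**Case $r\in\{-1,0,1\}$.** Let $K=K_{4w}$. Let $g(v)+2$ be the number of neighbours of $v$ whose occupation in $K$ agrees with that of $v$. Then $g\ge0$. The zeros of $g$ are the five corner particles and the empty site $(w+1,b+1)$. No two zeros are adjacent, and the empty zero is at $\ell^1$-distance at least three from the others.

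Flipping the occupations in a set $F$ changes $s(K)$ by
$$\sum_{v\in F}g(v)+n_{\ne}(F)-n_=(F).\tag{3.6}$$
Here $n_{\neq}$ and $n_=$ count the adjacent pairs in $F$ with different and with equal occupations in $K$. In particular, every exchange from $K$ raises $s$ by at least two. This settles $r=0$.

For $r=\pm1$, consider the configurations with $|K_n|$ particles that differ from $K$ at a single site $u$ with $g(u)\le1$. They include $K_n$, lie in $\Lambda_0$, and have $s\ge s(K)$. An exchange involving $u$ leads again to a single flip of $K$, so it stays in this family or gives $s\ge s(K)+2$.

Any other exchange gives $F=\{u,x,y\}$, where $x,y$ are adjacent and have different occupations. If $n_=(F)=0$, then (3.6) is at least $g(x)+g(y)+1\ge2$. Otherwise, up to renaming, $u$ is adjacent to $x$ and has the same occupation. Then $u$ and $y$ have different occupations and are at distance two. So at most one site of $F$ is a zero of $g$, and (3.6) is again at least two.

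**Case $r=2$.** Describe the column $w+1$ above height $b$ by the set of occupied heights minus $b$, which is initially $\{1,2\}$. The only empty sites with $d\ge2$ are $(w+1,b+3)$ and $(w+2,b+1)$. By (3.5), the only exchange raising $s$ by less than two leads to $\{1,3\}$, and it raises $s$ by one.

From there on, only exchanges with $d(x)<d(y)$ are allowed. The empty sites with $d\ge2$ are $(w+2,b+1)$ and the two unoccupied sites of $\{w+1\}\times[b+1,b+4]$. Inspecting their neighbours gives the complete list
$$\{1,3\}\to\{1,2\},\ \{2,3\},\ \{1,4\};\qquad\{2,3\}\to\{1,3\};\qquad\{1,4\}\to\{1,3\}.$$
All four configurations lie in $\Lambda_0$ and have $s\ge s(K_n)$. ∎

**Building a row.** Consider a straight bar of at least two particles lying on a flat support, which extends at least one site beyond its front end. The bar can *slide* forward by one site, by moving its particles one at a time from the front to the back. The successive changes of $s$ are $+1,0,\dots,0,-1$.

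Suppose that column $1$ is occupied at heights $1,\dots,h$, and that its top particle, the *seed*, is alone in its row. Suppose also that $[1,w]\times\{h-1\}$ is occupied, and that column $0$ is a bar $D\subseteq\{0\}\times[1,h-1]$ with at least $w$ particles.

Slide $D$ upwards until its top has height $h$. Then slide the row at height $h$ one site to the right. This transfers one particle from $D$ to that row. After $w-1$ such rounds, the seed has become the row $[1,w]\times\{h\}$, and $s$ has its original value.

**Proof of (a).** Let $w_1\ge w_2\ge w_3\ge w_4\ge3$ be the lengths of the four top rows of $K_b$. Then $w_1=\lceil b/4\rceil$ and $w_1+w_2+w_3+w_4=b$. The construction has five steps and is illustrated in Figure 1.

```
height    after Step 2    after Step 3    after Step 4
b+4         .......         .......         ..###..
b+3         .......         .......         ..###..
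b+2         .......         ..p....         ..###..
b+1         .p####.         ..####.         ..####.
b           ..#####         ..#####         ..#####
 :          .######         .######         ..#####
w1+1        f.#####         ..#####         ..#####
w1          .q#####         ..#####         ..#####
 :          ..#####         ..#####         ..#####
0           .......         ..q....         .......
-1          .......         ..f....         .......
```
*Figure 1. Columns $-1,\dots,5$ for $b=13$. A colon marks a group of identical rows.*

*Step 1: the fluctuation.* Every move from $\eta$ costs at least $\Delta$, so a creation is a climb. Create a particle at the top of column $1$ and move it down to $(1,b+1)$. Build a row of length $w_1$ from this seed. Now $D=\{0\}\times[w_1,b]$ and $s=m+1$. Move the particle at $(0,b)$ to $(0,b+1)$ and call it $p$. The resulting configuration is $\xi$, and $s(\xi)=m+2$.

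*Step 2: the intervention.* The controller moves the particle at $(0,w_1+1)$ to $(-1,w_1+1)$. Call this particle $f$. It loses three bonds and gains none, so the new configuration $\xi'$ has $s=m+5$. Let $q$ be the particle at $(0,w_1)$. Both $p$ and $q$ now have exactly one bond.

*Step 3: storing the excess.* The free particle $f$ carries $p$ and $q$ around two corners.

- Move $f$ to column $-2$, up to height $b+3$, and across to $(0,b+3)$.
- Move $p$ along $(0,b+1)\to(0,b+2)\to(1,b+2)$.
- Move $q$ down column $0$ to $(0,1)$.
- Move $f$ back to column $-2$, down to height $-1$, and across to $(0,-1)$.
- Move $q$ along $(0,1)\to(0,0)\to(1,0)$.

The particle $f$ has no bond whenever it moves. The particles $p$ and $q$ always have exactly one bond, which at $(0,b+2)$ and at $(0,0)$ is a bond with $f$. So none of these moves changes the energy.

Finally, move $f$ to $(1,-1)$, where it gains a bond. Now $s=m+4$. The particle $p$ is a seed on top, the particles $q,f$ form a spike at the bottom, and $D=\{0\}\times[w_1+2,b-1]$.

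*Step 4: building the tower.* Build a row of length $w_2$ from $p$. Detach $f$, which raises $s$ by one. Move it through column $-2$ and the row at height $b+6$, and then down column $1$ to $(1,b+3)$, where $s$ drops by one. Build a row of length $w_3$ from this seed.

Next, detach $q$ by moving it to $(1,-1)$. Bring it to $(1,b+4)$ by the same route, and build a row of length $w_4$.

At the start of this step, $D$ had $(w_2-1)+(w_3-1)+(w_4-1)+1$ particles. So it is long enough for the three rows, and exactly one particle remains. The configuration is now $K_b$ with a spike at $(0,b+3)$. Detach this particle, move it to the left and annihilate it. We obtain $K_b$, with $s=m+3$.

In Steps 1 and 4, every exchange that raises the energy raises it by $U$. Each such exchange starts from a configuration covered by Lemma 3.5. The possible spikes are the seed on top, what remains of $q,f$ at the bottom, and, once these are gone, the last particle of $D$. These exchanges are therefore climbs, which gives $\eta\leadsto_\Delta\xi$ and $\xi'\leadsto_UK_b$.

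*Step 5: filling.* Let $b\le n<4a$. By Lemma 3.6, a creation from $K_n$ is a climb. Create a particle on the top side of $\partial\Lambda$, above the site $K_{n+1}\setminus K_n$, and move it straight down to that site. Its number of bonds never decreases on the way. Hence $K_n\leadsto_\Delta K_{n+1}$, and finally
$$\xi'\leadsto_\Delta K_{4a}=[1,a]\times[1,b+4].$$

**Proof of (b).** Place a seed at $(1,b+1)$ as in Step 1, and build a row of length $b$. Then detach and annihilate the one particle left in column $0$. By Lemma 3.5, all uphill exchanges are again climbs.

The resulting configuration has $s=m$ and $(a+1)b\ge\lfloor m^2/4\rfloor-6\ge N_m$ particles. By Lemma 3.2(b), its top row can be completed one particle at a time, using climbs of height $\Delta$. ∎

## 4. Conclusions and future work

In this paper, we identified the limits of budgeted control for the original Kawasaki dynamics, with no restriction on the number or shape of the clusters. When success is required with non-vanishing probability, an intervention is worth exactly three rows for droplets that are not too small. Under this criterion, the same non-corner exchanges minimize both the number of interventions and the work.

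Several questions remain. For success with probability tending to one, Theorem 2.3 leaves a gap between one and three rows per intervention. We have also not determined the smallest *expected* number of interventions per row, which is the relevant quantity for discount factors close to one. Our construction does not address it, because it relies on a long sequence of favourable choices by the dynamics. Finally, closing the two windows in Theorem 2.2 would require a separate study of very small droplets and of droplets near the boundary.
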